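\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{Prob}{\textbf{Problem}}
\newtheorem{property}{\textbf{Property}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BM}{B_{MEC}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ba}{\bar{\alpha}}

\begin{document}
\title{Bandwidth Gain from Mobile Edge Computing and Caching with Heterogeneous Devices and Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun, Chen, Tao and Liu computed the bandwidth saved by device caching and computing in a multicast mobile edge computing (MEC) system whose devices are identical and whose tasks are identical and equally popular. We treat the same model without this symmetry. For identical, equally popular tasks, we determine the gain exactly and in polynomial time for arbitrary caches and energy budgets, provided that the devices are \emph{aligned}: a weaker channel never comes with a faster processor. If the devices differ only in their caches and channels, the gain is an explicit ordered average of single-device gains, up to the bandwidth of one task. For general tasks and arbitrary devices, we compare the gain with that of a relaxation which can be evaluated to any fixed accuracy in polynomial time. If the devices share a popularity profile, the difference tends to zero with $\xi=\zeta(1+\ln\Lambda)^2$, where $\zeta$ is the largest bandwidth share of one task and $\Lambda$ bounds the ratios between task sizes and between popularities. The convergence is uniform in the number of devices and in all their parameters, and for aligned devices the difference is at most $10\xi^{1/4}$. For unrestricted device-dependent popularity, we give bounds that involve the number of device types and show that some such dependence is necessary.
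\end{abstract}

\section{Introduction}
\subsection{Motivation}
A virtual reality headset can obtain a rendered view in several ways. It can store the view, render it from stored input, render it from downloaded input, or download the view itself. These options use different amounts of storage, energy and spectrum. On a multicast link they also interact, because a transmission can be omitted only if no requesting device needs it.

Sun, Chen, Tao and Liu \cite{sun} introduced a model for this situation. They compared the minimum average bandwidth $B^*$ with the bandwidth $\BM$ needed when the server sends every requested output. Their Theorem~1 gives $B^*/\BM$ in closed form for the symmetric scenario, in which all devices agree in cache, energy, processor and channel, and all tasks agree in size, load and popularity. They obtain no such expression for the general case. When outputs are larger than inputs, their algorithm for that case is guaranteed only to reach a stationary point.

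Real populations of devices and tasks are far from symmetric, and inserting average parameters into the symmetric formula can overestimate the gain considerably. This paper quantifies the gain in heterogeneous systems, keeping the model of \cite{sun}.

\subsection{Contribution}
There are $K$ devices and $F$ tasks. We call the tasks \emph{uniform} if they are identical and equally popular. We call the devices \emph{aligned} if no device has both a strictly weaker channel and a strictly faster processor than another. Alignment holds whenever the channels, or the processor frequencies, are all equal. It does not restrict caches or energy budgets. We answer three questions.

1) \textbf{What is the gain when the devices differ?}

For uniform tasks and aligned devices, Theorem~\ref{exact} gives $B^*$ and an optimal policy exactly, in polynomial time. It also gives a closed form. Let $\rho_k$ be the expression of \cite[Theorem~1]{sun} for the parameters of device $k$ (with the energy rounded down to whole tasks and the value truncated at zero), sorted so that $\rho_1\geq\dots\geq\rho_K$. For uniform tasks and any devices,
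\[
\frac{B^*}{\BM}\geq\sum_{k=1}^K\omega_k\rho_k ,
\]
with explicit weights $\omega_k$ that sum to one. In two broad cases, one of which allows arbitrary caches and channels, the bound is attained within $1/F$, and exactly when the task counts involved are integers. The symmetric theorem is a special case.

2) \textbf{What is the gain when the tasks differ as well?}

We introduce a lower bound $\bar B\leq B^*$. It is computable in polynomial time, exactly for aligned devices and within $\varepsilon\BM$, for any fixed $\varepsilon>0$, in general. Suppose that the devices share a popularity profile. Let $\zeta$ be the largest share of $\BM$ due to one task, let $\Lambda$ bound the ratio of any two sizes and of any two popularities, and put $\xi=\zeta(1+\ln\Lambda)^2$. Theorem~\ref{general} shows that
\[
\frac{B^*}{\BM}=\frac{\bar B}{\BM}+o(1)\qquad\text{as }\xi\to0,
\]
uniformly over $K$, the computation loads and all device parameters. For aligned devices the error is at most $10\xi^{1/4}$. The uniformity is the main point, since the problem has $2K$ budget constraints and the usual rounding bounds deteriorate as constraints are added or budgets shrink. For unrestricted device-dependent popularity we prove bounds of that usual kind, and we show that uniformity fails.

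3) \textbf{Is the multicast gain still independent of the local resources?}

It is not. For uniform tasks and a common channel, in the cases where the closed form above is shown to be exact, Theorem~\ref{multi} gives
\[
\frac{B^*}{B^*_{unicast}}=\frac{\sum_k(1-1/F)^{k-1}\rho_k}{\sum_k\rho_k}.
\]
The value found in \cite[Theorem~2]{sun} is the smallest that this ratio can take.

\subsection{Related Works}
\textit{Communications, Computing and Caching Model.} The closest work is \cite{sun} and its conference version \cite{conf}. Single-device tradeoffs are derived in \cite{vr,bidir}. Wen \emph{et al.} \cite{wen} combine software caching at the server with multicast and give suboptimal algorithms. Li, Chen and Tao \cite{li} add coded caching to device computing. They obtain a stationary point for the computing decisions and use a heuristic for the placement. Their class of schemes is different from the one considered here, where delivery is uncoded as in \cite{sun}. We know of no earlier characterization of the optimal gain in the model of \cite{sun} for heterogeneous devices.

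\textit{Communications and Caching Model.} Poularakis \emph{et al.} \cite{poul} study multicast-aware caching without computing. They prove NP-hardness and use randomized rounding. Our Lemma~\ref{hard} is a hardness result in the same spirit.

\textit{Optimization Methods.} We use the Lov\'asz extension \cite{lovasz}, which Chekuri and Ene \cite{ene} combine with threshold rounding for submodular cost allocation. The shifting of blocks in Algorithm~\ref{alg} adapts the linear grouping of Fernandez de la Vega and Lueker \cite{vega}. Lemma~\ref{solve} uses state trimming in dynamic programs \cite{woeg}. Lemma~\ref{list} first conditions and then samples independently, as in correlation rounding \cite{brs}. The two bounds in Theorem~\ref{general}(c) apply standard methods, namely the duality-gap argument of \cite{aubin} and randomized rounding with alteration \cite{rt,bkns}.

Sections II and III set up the model and the relaxation. Section IV constructs policies and Section V states the gains. Section VI evaluates an example, and Section VII concludes. The proofs are in the appendices.

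\section{System Model}
We recall the model of \cite{sun}. One server holds the input and output of every task and serves the devices $\cK=\{1,\dots,K\}$ over a shared link. We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. A maximum over the empty set is zero.

\subsection{Task and Request Models}
Task $f\in[F]$ has an input of $I_f>0$ bits and an output of $O_f=\alpha I_f$ bits, where $\alpha>0$. Computing it takes $W_f>0$ cycles (written $I_fw_f$ in \cite{sun}). In each slot, device $k$ requests task $f$ with probability $P_{k,f}$, independently of the other devices, and needs the output within $\tau$ seconds. Let $Q_f$ be the random set of devices that request $f$. The tasks are \emph{uniform} if $(I_f,W_f)=(I,W)$ and $P_{k,f}=1/F$ for all $k$ and $f$.

\subsection{Caching and Computing Models}
Device $k$ has a cache of $C_k\geq0$ bits, an average energy budget $\bar E_k\geq0$ and a processor of frequency $\phi_k$, with $W_f/\phi_k<\tau$ for all $f$. If it computes task $f$ whenever it requests it, the average energy used is $e_{k,f}=P_{k,f}\mu\phi_k^2W_f$, where $\mu>0$ is a hardware constant.

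\subsection{Service Mechanism}
For each task, each device fixes in advance one of the four routes in Table~\ref{routes}. A \emph{pattern} $s\in\{1,2,3,4\}^K$ lists the routes of all devices for one task, and $S_j(s)=\{k:s_k=j\}$. A \emph{policy} assigns a pattern $s^f$ to every task $f$. The pattern $\mathbf 4$ puts every device on Route~4.

\begin{table}[h]
\caption{Requirements of the four routes for device $k$ and task $f$}\label{routes}
\centering
\begin{tabular}{lccc}
\hline
Route & Rate & Cache & Energy\\
\hline
1: output is cached & $0$ & $O_f$ & $0$\\
2: input is cached, device computes & $0$ & $I_f$ & $e_{k,f}$\\
3: input is downloaded, device computes & $R^k_{f,3}=I_f/(\tau-W_f/\phi_k)$ & $0$ & $e_{k,f}$\\
4: output is downloaded & $R_{f,4}=O_f/\tau$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\subsection{Multicast Transmission Model}
Let $c_k=1/\log(1+\mathrm{SNR}_k)$. Each task has an input stream and an output stream. A stream must support the highest rate and the weakest channel among its receivers. For a set $S$ of subscribing devices, the average bandwidths of the two streams are therefore
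\begin{equation}\label{streams}
g_f^I(S)=\E\Big[\max_{k\in S\cap Q_f}c_k\cdot\max_{k\in S\cap Q_f}R^k_{f,3}\Big],\qquad
g_f^O(S)=R_{f,4}\,\E\Big[\max_{k\in S\cap Q_f}c_k\Big].
\end{equation}
The cost of pattern $s$ for task $f$ is $B_f(s)=g_f^I(S_3(s))+g_f^O(S_4(s))$. Put
\[
b_f=B_f(\mathbf 4),\qquad \BM=\sum_fb_f,\qquad b_{\max}=\max_f b_f,\qquad \zeta=b_{\max}/\BM .
\]
The devices are \emph{aligned} if there is no pair $k,l$ with $c_k>c_l$ and $\phi_k>\phi_l$.

\section{Problem Formulation and Analysis}
\begin{Prob}[Average Bandwidth Minimization]\label{P1}
Minimize $\sum_fB_f(s^f)$ over the policies under which every device $k$ uses at most $C_k$ bits of cache and at most $\bar E_k$ energy.
\end{Prob}
This is Problem~1 of \cite{sun}, and its value is $B^*$. In statements about running time, the parameters of all devices and tasks, including the $c_k$, are listed as rational numbers.

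\subsection{Computation Intractability}
Some hypothesis is needed before the gain can be characterized efficiently, even approximately.

\begin{lemma}[Hardness of the Gain]\label{hard}
There is a constant $\varepsilon_0>0$ such that estimating $B^*/\BM$ within $\pm\varepsilon_0$ is NP-hard, even when $\alpha=1$ and all sizes, caches and channels are equal.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

In particular, the polynomial-time solvability asserted in \cite{sun} for $\alpha\leq1$ cannot hold for Problem~\ref{P1} unless P${}={}$NP.

\subsection{Relaxed Problem Reformulation}
\begin{Prob}[Relaxation]\label{P2}
Choose a \emph{random} pattern $s^f$ for each task so as to minimize $\sum_f\E B_f(s^f)$, with every cache and energy constraint required only in expectation.
\end{Prob}
This is a linear program in the probabilities of the patterns. Let $\bar B$ be its value, so that $\bar B\leq B^*\leq\BM$.

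Two devices have the same \emph{type} if they agree in $c_k$, $\phi_k$, $C_k$, $\bar E_k$ and all $P_{k,f}$. Let $T\leq K$ be the number of types.

\begin{property}\label{types}
Problems~\ref{P1} and~\ref{P2} both have optimal solutions in which devices of the same type take the same route in every pattern used.
\end{property}
\begin{proof}See Appendix A.\end{proof}

\section{Policy Design}
\subsection{Policy design for aligned devices}
For a set function $g$ on $\cK$ with $g(\emptyset)=0$ and a vector $z\geq0$, the Lov\'asz extension is
\begin{equation}\label{lov}
\hat g(z)=\int_0^\infty g(\{k:z_k>t\})\,dt .
\end{equation}
It is positively homogeneous, agrees with $g$ on indicator vectors, and satisfies $\hat g(z+a\mathbf 1)=\hat g(z)+ag(\cK)$ for $a\geq0$. If $z_1\geq\dots\geq z_K$, then
\begin{equation}\label{sorted}
\hat g(z)=\sum_kz_k\big(g([k])-g([k-1])\big).
\end{equation}
Call $g$ a \emph{polymatroid function} if it is also nondecreasing and submodular. Then $\hat g$ is nondecreasing, and it is the maximum of the linear forms \eqref{sorted} over all orderings of the devices \cite{lovasz}. Hence it is convex and subadditive.

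Any function $S\mapsto\E\max_{k\in S\cap Q}a_k$ with $a_k\geq0$ is a polymatroid function. This covers $g_f^O$. For aligned devices, one device attains both maxima in the definition of $g^I_f$, so $g_f^I$ also has this form, with $a_k=c_kR^k_{f,3}$.

A list of $n$ patterns \emph{fits} a random pattern $s$ if every device $k$ uses each Route $j\in\{1,2,3\}$ at most $n\Pr(s_k=j)$ times in the list.

\begin{lemma}[Two-Sided Nesting]\label{nest}
Let $G^I,G^O$ be polymatroid functions, and let $G(s)=G^I(S_3(s))+G^O(S_4(s))$.
\begin{enumerate}
\item[(a)] The minimum of $\E G(s)$ over random patterns with given marginals $\Pr(s_k=j)=x^k_j$ is $\hat G^I(x_3)+\hat G^O(x_4)$, where $x_j=(x_j^k)_{k}$.
\item[(b)] For every random pattern $s$ and every $n\geq1$, some list of $n$ patterns fits $s$ and has average cost at most $\E G(s)+3G^O(\cK)/n$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

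The budgets depend only on the marginals. For aligned devices we therefore obtain an explicit convex program:
\begin{align}
\bar B=\min_{x\geq0}\ &\sum_f\big[\hat g_f^I(x_{f,3})+\hat g_f^O(x_{f,4})\big]\label{convex}\\
\text{s.t. }&\sum_jx^k_{f,j}=1,\quad\sum_f\big(O_fx^k_{f,1}+I_fx^k_{f,2}\big)\leq C_k,\quad\sum_fe_{k,f}\big(x^k_{f,2}+x^k_{f,3}\big)\leq\bar E_k .\nonumber
\end{align}

\subsection{Policy design for arbitrary devices}
Without alignment, a device with a weak channel and a device with a slow processor may cost more together than apart, so $g_f^I$ need not be submodular. The next two lemmas show that the relaxation can still be solved, and that short lists still exist.

\begin{lemma}[Solving the Relaxation]\label{solve}
For aligned devices, Problem~\ref{P2} can be solved exactly in polynomial time. For arbitrary devices and any fixed $\varepsilon>0$, a feasible solution of cost at most $\bar B+\varepsilon\BM$, and an estimate of $\bar B$ within $\varepsilon\BM$, can be found in polynomial time.
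\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\begin{lemma}[Short Lists]\label{list}
Let $1/\eta$ be a positive integer. There is an integer $n(\eta)$, depending only on $\eta$, with the following property. For any devices, any task $f$ and any random pattern $s$, some list of $n(\eta)$ patterns fits $s$ and has average cost at most $(1+\eta)\E B_f(s)+26\eta b_f$ for task $f$.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\subsection{From the relaxation to a policy}
Task $f$ \emph{dominates} task $f'$ if $I_f\geq I_{f'}$, $W_f\geq W_{f'}$ and $P_{k,f}\geq P_{k,f'}$ for all $k$. A \emph{chain} is a sequence of tasks each of which dominates the next. Algorithm~\ref{alg} cuts each chain into blocks and serves each block with the resources that the relaxation assigns to the preceding one.

\begin{algorithm}[h]
\caption{Shift and round}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a solution $(s^f)$ of Problem~\ref{P2}, a partition of the tasks into chains, and a list length $n$.
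\STATE Cut each chain into consecutive blocks $D_1,D_2,\dots$ of $n$ tasks. The last block may be shorter.
\STATE In each chain, give the pattern $\mathbf 4$ to all tasks of $D_1$.
\FOR{each block $D_i$ that has a successor}
\STATE Let $h_i$ be the last task of $D_i$. Let $s^{(i)}$ be $s^f$ with $f$ drawn uniformly from $D_i$.
\STATE Apply Lemma~\ref{nest}(b) (aligned devices) or Lemma~\ref{list} to the task $h_i$ and the random pattern $s^{(i)}$.
\STATE Assign the entries of the resulting list to the tasks of $D_{i+1}$, using each entry at most once.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Bandwidth Gain Analysis}
\subsection{Bandwidth Gain from Local Caching and Computing: Uniform Tasks}
For uniform tasks we drop the index $f$. Put $\ba=\max\{\alpha,1\}$ and
\[
N_k=\min\Big\{F,\Big\lfloor\frac{F\bar E_k}{\mu\phi_k^2W}\Big\rfloor\Big\},\qquad
\beta_{e,k}=\frac{N_k}{F},\qquad\beta_{c,k}=\frac{C_k}{FO},\qquad r_k=\frac{R_3^k}{R_4}>\frac1\alpha .
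\]
Thus $N_k$ is the number of tasks that device $k$ can afford to compute. Define
\begin{equation}\label{psi}
\Psi_k(y)=\max\Big\{0,\ 1-\ba\beta_{c,k}-y,\ 1-\beta_{c,k}-\Big(1-\frac1\ba\Big)\beta_{e,k}-\frac y\ba\Big\},\qquad
\psi_k(n)=\lceil F\Psi_k(n/F)\rceil .
\end{equation}
Appendix E shows that $\psi_k(n)$ is the least number of tasks that device $k$ must leave on Route~4 when it puts $n$ tasks on Route~3. Finally, let
\begin{align}
y_k&=(\beta_{e,k}-\ba\beta_{c,k})^+\,\mathbf 1(r_k<1),\nonumber\\
z_k&=\Big(1-\beta_{c,k}-\Big(1-\frac1\ba\Big)\min\{\beta_{e,k},\ba\beta_{c,k}\}\Big)^+-y_k,\qquad
\rho_k=r_ky_k+z_k .\label{rho}
\end{align}
The number $\rho_k$ combines the four cases of \cite[Theorem~1]{sun} in one expression. Number the devices so that $\rho_1\geq\dots\geq\rho_K$, and set
\[
\omega_k=\frac{g^O([k])-g^O([k-1])}{g^O(\cK)} .
\]
With a common channel, $\omega_k=\frac1F(1-\frac1F)^{k-1}/\big(1-(1-\frac1F)^K\big)$.

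\begin{theorem}[Bandwidth Gain with Heterogeneous Devices]\label{exact}
Suppose that the tasks are uniform.
\begin{enumerate}
\item[(a)] If the devices are aligned, then
\begin{equation}\label{exactB}
B^*=\min_{n_k\in\{0,\dots,N_k\},\ k\in\cK}\Big\{\hat g^I(n_1,\dots,n_K)+\hat g^O\big(\psi_1(n_1),\dots,\psi_K(n_K)\big)\Big\},
\end{equation}
and a minimizer can be found in polynomial time. An optimal policy lets device $k$ use Route~4 on the first $\psi_k(n_k)$ tasks, Route~3 on the last $n_k$ tasks, and Routes~1 and~2 on the rest.
\item[(b)] For arbitrary devices,
\begin{equation}\label{owa}
\frac{B^*}{\BM}\geq\sum_k\omega_k\rho_k .
\end{equation}
\item[(c)] Suppose that either (i) every device has $r_k\geq1$ or $\beta_{e,k}\leq\ba\beta_{c,k}$, or (ii) all devices have the same $\phi_k$ and the same $\bar E_k$. Then the two sides of \eqref{owa} differ by at most $1/F$. They are equal if, in addition, all $Fy_k$ and $Fz_k$ are integers.
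\end{enumerate}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

\begin{remark}[Symmetric scenario]
Identical devices satisfy (ii), and the right side of \eqref{owa} is then $\rho_1$. This recovers \cite[Theorem~1]{sun}, with the rounding of task counts and the truncation at zero made explicit.
\end{remark}

\begin{remark}[Coordination is needed]
Take a common channel and frequency with $r_k=r<1$, and no caches. Let half of the devices have no energy and the other half have $\beta_{e,k}=1$. If each device follows its own optimal policy, every task has both an input and an output stream, and the bandwidth tends to $(1+r)\BM$ as $K\to\infty$. This is worse than not computing at all.
\end{remark}

\subsection{Bandwidth Gain from Local Caching and Computing: General Tasks}
Write
\[
\frac{B^*}{\BM}=\frac{\bar B}{\BM}+\Delta,\qquad\Delta\geq0 .
\]
The first term is provided by Lemma~\ref{solve}, and by \eqref{convex} for aligned devices. Our main theorem bounds $\Delta$.

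\begin{theorem}[Bandwidth Gain with Heterogeneous Devices and Tasks]\label{general}
For every $\varepsilon>0$ there is a constant $\kappa_\varepsilon$, depending only on $\varepsilon$, such that the following statements hold for any number of devices with any parameters.
\begin{enumerate}
\item[(a)] If the tasks can be partitioned into $M$ chains, then $\Delta\leq\varepsilon+\kappa_\varepsilon M\zeta$. If the devices are also aligned, then $\Delta\leq4\sqrt{M\zeta}$.
\item[(b)] Suppose that $P_{k,f}=P_f>0$ for all $k$ and $f$. Let $\Lambda=\max_{f,f'}\max\{P_f/P_{f'},I_f/I_{f'}\}$ and $\xi=\zeta(1+\ln\Lambda)^2$. Then $\Delta\leq\varepsilon+\kappa_\varepsilon\xi$. If the devices are also aligned, then $\Delta\leq10\,\xi^{1/4}$.
\item[(c)] Let $\delta$ be the largest of the ratios $\max\{I_f,O_f\}/C_k$ and $e_{k,f}/\bar E_k$ whose denominators are positive. In every system,
\[
\Delta\leq\min\Big\{2T\zeta,\ \delta+\sqrt{2\delta\ln(2eT)}\Big\}.
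\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix F.\end{proof}

\begin{remark}[Common popularity]
Under the hypothesis of (b), $b_f=R_{f,4}\,q(P_f)$, where $q(p)=\int_0^\infty\big(1-(1-p)^{|\{k:c_k>t\}|}\big)dt$. This function is concave and nondecreasing with $q(0)=0$, so $q(P_f)\geq q(P_{\max})P_f/P_{\max}$ and hence $\zeta\leq P_{\max}I_{\max}/I_{\min}$. For Zipf popularity with a fixed exponent below one and a bounded ratio of sizes, it follows that $\Delta\to0$ as $F\to\infty$, however fast $K$ grows. Tasks of equal size and load form one chain, so for aligned devices $\Delta\leq4\sqrt{P_{\max}}$ under any common popularity.
\end{remark}

\begin{remark}[Small tasks alone do not suffice]
Take $F=4m$ tasks of equal size, $\alpha=1$, a common channel and no energy. For each set of $2m$ tasks, introduce $D$ identical devices that request uniformly from that set and can cache $m$ outputs. In the relaxation, all devices interested in a task can cache it together with probability $1/2$, so $\bar B\leq\BM/2$. In a policy, at most $m$ tasks are cached by all interested devices, since any $m+1$ tasks lie in a common set. By Property~\ref{types}, $B^*/\BM\geq3/4-o(1)$ as $D\to\infty$. Here $\zeta=1/(4m)$, $\delta=1/m$ and $\delta\ln T<3$. Thus (b) needs a hypothesis on popularity, and the dependence on $T$ in (c) cannot be removed.
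\end{remark}

\subsection{Bandwidth Gain from Multicast}
Under unicast, each request of device $k$ costs $c_k$ times the rate of its route. Let $B^*_{unicast}$ be the resulting minimum average bandwidth.

\begin{theorem}[Bandwidth Gain from Multicast]\label{multi}
Consider $F\geq2$ uniform tasks and a common channel. Suppose that (i) or (ii) of Theorem~\ref{exact}(c) holds, that all $Fy_k$ and $Fz_k$ are integers, and that $\rho_1>0$. Then
\[
\frac{B^*}{B^*_{unicast}}=\frac{\sum_k(1-\frac1F)^{k-1}\rho_k}{\sum_k\rho_k}\ \geq\ \frac{F\big(1-(1-\frac1F)^K\big)}{K},
\]
with equality on the right if and only if $\rho_1=\dots=\rho_K$.
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

\section{Numerical Results}
We evaluate the closed forms for $F=50$ uniform tasks, $\alpha=2$ and a common channel. Half of the devices have $(\beta_c,\beta_e)=(0.1,0.2)$, so $\rho_k=0.8$. The others have $(0.5,0.6)$, so $\rho_k=0.2$. Condition (i) and the integrality conditions hold, and
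\[
\frac{B^*}{\BM}=0.2+\frac{0.6}{1+0.98^{K/2}} .
\]
Table~\ref{num} compares the exact ratios with the symmetric formulas of \cite{sun} at the average resources $(0.3,0.4)$. At $K=400$, the symmetric formula predicts a saving of $50\%$, whereas the optimal saving is $21\%$. As $K$ grows, the weaker devices determine the bandwidth.

\begin{table}[h]
\caption{Exact ratios and symmetric predictions}\label{num}
\centering
\begin{tabular}{ccccc}
\hline
 & \multicolumn{2}{c}{$B^*/\BM$} & \multicolumn{2}{c}{$B^*/B^*_{unicast}$}\\
$K$ & Theorem~\ref{exact} & symmetric & Theorem~\ref{multi} & symmetric\\
\hline
10 & 0.515 & 0.500 & 0.942 & 0.915\\
100 & 0.640 & 0.500 & 0.555 & 0.434\\
400 & 0.790 & 0.500 & 0.197 & 0.125\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have extended the gain analysis of \cite{sun} to heterogeneous systems:
\begin{itemize}
\item for uniform tasks and aligned devices, $B^*$ is given exactly by \eqref{exactB};
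\item for a common popularity profile, $(B^*-\bar B)/\BM\to0$ as $\xi\to0$, uniformly over all populations of devices;
\item for arbitrary popularity, the same holds as $T\zeta\to0$ or $\delta\ln(2eT)\to0$.
\end{itemize}
Two questions remain. We do not know whether uniform tasks admit an exact polynomial-time solution without alignment. We also do not know the best rate of convergence without alignment, since our constant $\kappa_\varepsilon$ is exponential in a power of $1/\varepsilon$.

\section*{Appendix A: Proofs of Property~\ref{types} and Lemma~\ref{hard}}
\emph{Property~\ref{types}.} Fix a type with $n$ members, a task $f$ and a pattern $s$. Let $p$ be the members' request probability for $f$, and suppose that $a$ of them use Route~3. The members affect the input stream only through the event that one of these $a$ devices requests $f$. By independence,
\[
g_f^I(S_3(s))=\gamma_0+\gamma_1\big(1-(1-p)^a\big),
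\]
where $\gamma_0,\gamma_1\geq0$ do not depend on the members' routes. By concavity, $1-(1-p)^a\geq\frac an(1-(1-p)^n)$. The same argument applies to the output stream.

For a member $k$, let $s[k]$ be obtained from $s$ by giving all members the route $s_k$. We have shown that $\frac1n\sum_kB_f(s[k])\leq B_f(s)$, where the sum is over members. Sum over tasks, and take expectations in the case of Problem~\ref{P2}. For some member $k$, replacing every $s^f$ by $s^f[k]$ does not increase the total cost. The replacement is feasible because the members have equal budgets and equal resource costs. Repeat for each type.

\emph{Lemma~\ref{hard}.} Take a cubic graph on $F$ vertices with independence number $a$. Maximum independent set on cubic graphs is APX-complete \cite{ak}, and $a\geq F/4$. So estimating $a/F$ within some constant $\varepsilon_1>0$ is NP-hard.

Let the vertices be the tasks. For each edge, introduce $D$ identical devices that request each endpoint with probability $1/2$, can cache one output, and have no energy. All $b_f$ are equal. By Property~\ref{types}, we may assume that the devices of an edge act alike. A task then costs zero if the devices of all three incident edges cache it. Otherwise it costs between $(1-2^{-D})b_f$ and $b_f$. The tasks of cost zero form an independent set, and any independent set can be given cost zero. Hence
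\[
(1-2^{-D})(1-a/F)\leq B^*/\BM\leq1-a/F .
\]
Choose the constant $D$ so that $2^{-D}\leq\varepsilon_1/2$, and put $\varepsilon_0=\varepsilon_1/2$.

\section*{Appendix B: Proof of Lemma~\ref{nest}}
(a) By Jensen's inequality, $\E G^I(S_3)=\E\hat G^I(\mathbf 1_{S_3})\geq\hat G^I(x_3)$, and likewise $\E G^O(S_4)\geq\hat G^O(x_4)$. To attain both bounds at once, let each device $k$ cut $[0,1)$ into consecutive half-open intervals of lengths $x^k_4,x^k_1,x^k_2,x^k_3$, in this order. Draw a single uniform $U\in[0,1)$, and let each device take the route whose interval contains $U$. Then $S_4=\{k:x^k_4>U\}$ and $S_3=\{k:x^k_3\geq1-U\}$. By \eqref{lov}, both bounds are equalities.

(b) Let $x$ be the marginals of $s$. Put $\tilde x^k_j=\lfloor nx^k_j\rfloor/n$ for $j\leq3$, and give the remaining probability to Route~4. Then $\tilde x_3\leq x_3$ and $\tilde x_4\leq x_4+\frac3n\mathbf 1$. Apply the construction in (a) to $\tilde x$. The pattern is constant on each interval $[\frac{i-1}n,\frac in)$, so we obtain a list of $n$ patterns that fits $s$. Its average cost is
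\[
\hat G^I(\tilde x_3)+\hat G^O(\tilde x_4)\leq\hat G^I(x_3)+\hat G^O(x_4)+\tfrac3nG^O(\cK)\leq\E G(s)+\tfrac3nG^O(\cK).
\]

\section*{Appendix C: Proof of Lemma~\ref{solve}}
\emph{Aligned devices.} List $S$ in decreasing order of $a_k$. Then $\E\max_{k\in S\cap Q_f}a_k=\sum_{k\in S}a_kP_{k,f}\prod_l(1-P_{l,f})$, where $l$ runs over the predecessors of $k$ in $S$. So $g_f^I$ and $g_f^O$ can be evaluated in polynomial time. Each Lov\'asz extension in \eqref{convex} is a maximum of linear forms of polynomial bit length, and sorting finds a maximizing form. Thus \eqref{convex} is a linear program with a polynomial-time separation oracle, which can be solved in polynomial time \cite{gls}. Appendix B converts its solution into random patterns.

\emph{Arbitrary devices.} Let $1/\eta$ be a positive integer and let $m=\eta^{-2}$. Fix a task $f$.

\emph{Step 1.} In every pattern, move all devices with $R^k_{f,3}>R_{f,4}/\eta$ from Route~3 to Route~4. This uses no additional cache or energy. In a slot where no moved device requests $f$, nothing changes. In any other slot, the input bandwidth does not grow. The output bandwidth grows by at most $R_{f,4}\max_{k\in S_3\cap Q_f}c_k$, with $S_3$ taken before the move, and this is at most $\eta$ times the old input bandwidth. So $B_f$ grows by a factor of at most $1+\eta$. From now on, Route~3 is forbidden to these devices.

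\emph{Step 2.} Round each remaining $R^k_{f,3}$ up to $l_k\eta R_{f,4}$, where the \emph{level} $l_k$ lies in $[m]$. The resulting cost $B_f^+$ satisfies $B_f\leq B_f^+\leq B_f+\eta b_f$.

\emph{Step 3.} Reveal a pattern one device at a time, in increasing order of $c_k$. For the devices revealed so far, let $V$ and $V'$ be the input and output parts of $B_f^+$. For $i\in[m]$, let $q_i$ be the probability that one of them is on Route~3, requests $f$, and has level at least $i$. All these quantities start at zero. Let the next device be $k$, with $p=P_{k,f}$. If it requests $f$, it has the largest $c_k$ so far. Routes~1 and~2 change nothing, and the other updates are
\begin{align*}
\text{Route 3:}\quad&V\leftarrow(1-p)V+pc_k\eta R_{f,4}\Big(l_k+\sum_{i>l_k}q_i\Big),\qquad q_i\leftarrow(1-p)q_i+p\quad(i\leq l_k),\\
\text{Route 4:}\quad&V'\leftarrow(1-p)V'+pc_kR_{f,4}.
\end{align*}
After each update, round every nonzero coordinate up to an integer power of $1+\eta/K$. The updates are affine with nonnegative coefficients, so the final $V+V'$ lies between $B_f^+$ and $e^\eta B_f^+$. The logarithm of every nonzero coordinate is polynomially bounded in the input length. There are $m+2$ coordinates, so for fixed $\eta$ there are polynomially many states.

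The states form a layered graph with one outgoing arc for each allowed route. Patterns correspond to paths through all layers. Cache and energy are additive along a path, and the rounded cost is determined by its last node. With the rounded costs, Problem~\ref{P2} is therefore a linear program of polynomial size, with one unit flow per task and $2K$ budget constraints. Path decomposition turns an optimal flow into random patterns, whose true cost is at most the value of this program. That value lies between $\bar B$ and
\[
e^\eta\big((1+\eta)\bar B+\eta\BM\big)\leq\bar B+(e^{3\eta}-1)\BM .
\]
Choose $\eta$ so that $e^{3\eta}-1\leq\varepsilon$.

\section*{Appendix D: Proof of Lemma~\ref{list}}
Drop the index $f$, and let $\bar c=\E\max_{k\in Q}c_k$, so that $b=R_4\bar c$. If $\bar c=0$, use copies of $\mathbf 4$. Otherwise apply Steps~1 and~2 of Appendix C to $s$. A list that fits the modified random pattern also fits the original one, and the modified $\E B^+$ is at most $(1+\eta)\E B(s)+\eta b$. Rename the modified pattern $s$. It suffices to find a fitting list whose average $B^+$ is at most $\E B^+(s)+25\eta b$.

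Let group $i\in[m]$ consist of the devices of level $i$, and let group $0$ consist of those to which Route~3 is forbidden. There are $m+1\leq2\eta^{-2}$ groups. The restriction of a pattern to a group is a \emph{subpattern}.

\emph{1) A bounded summary determines the cost approximately.} Fix a pattern and a group $i$. Let $X$ and $X'$ be the largest $c_k$ among the group's devices in $S_3\cap Q$ and in $S_4\cap Q$, respectively. Let $Y$ and $Y'$ be the same maxima over the devices outside the group, and let $L$ be the largest level in $S_3\cap Q$ outside the group. The pair $(X,X')$ is independent of $(Y,Y',L)$. Put
\[
a=\Pr(X=0),\qquad H(y)=\E(X-y)^+,\qquad \tilde H(y)=\E(X'-y)^+ .
\]
The input bandwidth in a slot is $\eta R_4\max\{X,Y\}\max\{i\mathbf 1(X>0),L\}$. Averaging over $X$ and $X'$ first gives
\begin{equation}\label{split}
B^+=\eta R_4\,\E\big[\max\{i,L\}\big(Y+H(Y)\big)-aY(i-L)^+\big]+R_4\,\E\big[Y'+\tilde H(Y')\big].
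\end{equation}
Let $\theta=\eta^4$. The \emph{signature} of the subpattern consists of $\lfloor a/\theta\rfloor$ and the numbers $\lfloor H(y)/(\theta\bar c)\rfloor$ and $\lfloor\tilde H(y)/(\theta\bar c)\rfloor$ for $y\in\{0,\theta\bar c,2\theta\bar c,\dots,\bar c/\theta\}$. Since $H$ and $\tilde H$ take values in $[0,\bar c]$, these are $2\theta^{-2}+3$ integers between $0$ and $1/\theta$. The signature of a pattern is the tuple of its $m+1$ group signatures. It takes at most $J=(1+1/\theta)^{(2\theta^{-2}+3)(m+1)}$ values.

Consider two subpatterns of group $i$ with equal signatures. Their functions $H_1,H_2$ are $1$-Lipschitz, so they differ by at most $3\theta\bar c$ on $[0,\bar c/\theta]$. Elsewhere they differ by at most $\bar c$. Since $\E Y\leq\bar c$, Markov's inequality gives $\Pr(Y>\bar c/\theta)\leq\theta$. Hence $\E|H_1(Y)-H_2(Y)|\leq4\theta\bar c$, and the same holds for $\tilde H$ and $Y'$. Also $|a_1-a_2|\leq\theta$. By \eqref{split}, exchanging the two subpatterns changes $B^+$ by at most
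\[
\eta R_4m\cdot5\theta\bar c+R_4\cdot4\theta\bar c\leq9\eta^3b .
\]
Exchanging the groups one at a time shows that two patterns with equal signatures differ in cost by at most $18\eta b$.

\emph{2) Making the groups independent.} Condition $s$ on a signature $\chi$ of probability $w_\chi>0$. Draw the subpatterns of the groups independently, each from its conditional law. This preserves the conditional route probabilities of every device. Every resulting pattern has signature $\chi$, so the conditional expected cost grows by at most $18\eta b$.

\emph{3) Rounding one group at a time.} Fix the laws of all groups other than $i$. Averaging over their subpatterns and requests, define
\[
\Phi(x)=\eta R_4\,\E\big[\max\{x,Y\}\max\{i\mathbf 1(x>0),L\}\big],\qquad\tilde\Phi(x)=R_4\,\E\max\{x,Y'\}.
\]
Both functions are nondecreasing. The expected cost of a subpattern of group $i$ is therefore
\[
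\Phi(0)+\tilde\Phi(0)+\E\max_{k\in S_3\cap Q}\big(\Phi(c_k)-\Phi(0)\big)+\E\max_{k\in S_4\cap Q}\big(\tilde\Phi(c_k)-\tilde\Phi(0)\big),
\]
where $S_3$ and $S_4$ are now subsets of the group. The last two terms are polymatroid functions, and the last is at most $b$. Apply Lemma~\ref{nest}(b) on the group with $n_0=\eta^{-3}$. Replace the law of the group by the uniform law on the resulting list, still independent of the other groups. The probabilities of Routes~1--3 do not grow, and the expected cost grows by at most $3\eta^3b$. After all groups have been treated, the cost has grown by at most $6\eta b$, and the law is uniform on a list $\mathcal L_\chi$ of $n_0^{m+1}$ patterns.

\emph{4) Joining the lists.} Let $n(\eta)=n_0^{m+1}J/\eta$. Take $\lfloor w_\chi J/\eta\rfloor$ copies of each $\mathcal L_\chi$, and fill the remaining places with $\mathbf 4$. The copies of $\mathcal L_\chi$ occupy at most a fraction $w_\chi$ of the places, so the list fits $s$. The filler occupies at most a fraction $\eta$. The average cost is at most $\E B^+(s)+(18+6+1)\eta b$, as required.

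\section*{Appendix E: Proof of Theorem~\ref{exact}}
\emph{One device.} Suppose that device $k$ puts $n\leq N_k$ tasks on Route~3 and serves $\ell$ others by Routes~1 and~2. At most $N_k-n$ of the latter can use Route~2. The least cache needed is $O\ell$ if $\alpha\leq1$, and $\max\{I\ell,\ O\ell-(O-I)(N_k-n)\}$ if $\alpha>1$. So an integer $0\leq\ell\leq F-n$ is feasible if and only if
\[
\ell\leq\min\big\{\ba F\beta_{c,k},\ F\beta_{c,k}+(1-1/\ba)(N_k-n)\big\}.
\]
The least possible number of tasks on Route~4 is therefore $\psi_k(n)$, which is nonincreasing in $n$.

The function $\Psi_k$ has slope $-1$ on $[0,(\beta_{e,k}-\ba\beta_{c,k})^+]$. To the right of this interval its slope is at least $-1/\ba>-r_k$. Hence $r_ky+\Psi_k(y)$ is minimized over $y\geq0$ at $y_k$, and $\Psi_k(y_k)=\Psi_k(0)-y_k=z_k$. If a feasible policy puts $n_3^k$ tasks on Route~3 and $n_4^k$ on Route~4, it follows that
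\begin{equation}\label{single}
r_kn_3^k+n_4^k\geq F\rho_k .
\end{equation}
For $\mathbf n=(n_k)$ write $\psi(\mathbf n)=(\psi_k(n_k))$. By \eqref{lov}, the policy described in (a) has cost
\[
Z(\mathbf n)=\hat g^I(\mathbf n)+\hat g^O(\psi(\mathbf n)),
\]
whether or not the devices are aligned.

(a) Take a feasible policy, and apply Lemma~\ref{nest}(a) to the pattern of a uniformly random task. By homogeneity and monotonicity, the policy costs at least $\hat g^I(n_3)+\hat g^O(n_4)\geq Z(n_3)$. This proves \eqref{exactB}.

Applying submodularity to the level sets in \eqref{lov} gives $\hat g(z\vee z')+\hat g(z\wedge z')\leq\hat g(z)+\hat g(z')$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum. Each $\psi_k$ is nonincreasing, so $\psi$ exchanges $\vee$ and $\wedge$. Thus $Z$ is submodular on $\prod_k\{0,\dots,N_k\}$. The map $\mathbf n\mapsto\{(k,i):1\leq i\leq n_k\}$ identifies this lattice with an explicit family of subsets of a $KF$-element set that is closed under union and intersection. A submodular function on such a family can be minimized in polynomial time, given an evaluation oracle \cite{schrijver}. Appendix C provides the oracle.

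(b) For a set $S$, let $r_S$ be the vector with entries $r_k$ on $S$ and zero elsewhere. Then
\[
\hat g^O(r_S)=R_4\,\E\int_0^\infty\max\{c_k:k\in S\cap Q,\ r_k>t\}\,dt\leq R_4\,\E\Big[\max_{k\in S\cap Q}c_k\cdot\max_{k\in S\cap Q}r_k\Big]=g^I(S).
\]
Sum over the tasks of a feasible policy, and use the subadditivity and monotonicity of $\hat g^O$ together with \eqref{single}. The cost is at least
\[
\hat g^O\big((r_kn_3^k+n_4^k)_k\big)\geq F\hat g^O(\rho)=\BM\sum_k\omega_k\rho_k ,
\]
where the last step uses \eqref{sorted} and $\BM=Fg^O(\cK)$.

(c) Take $\mathbf n=\lceil Fy\rceil$ componentwise. Then $n_k\leq N_k$ and $\psi(\mathbf n)\leq\lceil Fz\rceil$. In case (i), $y=0$ and $z=\rho$, so $Z(\mathbf n)\leq\hat g^O(\lceil F\rho\rceil)$.

In case (ii), let $r$ and $\beta_e$ be the common values of $r_k$ and $\beta_{e,k}$. We may assume $r<1$, since otherwise (i) applies. We have $g^I=rg^O$. Moreover, $z_k=1-\beta_e$ when $\ba\beta_{c,k}\leq\beta_e$, and $z_k=(1-\beta_{c,k}-(1-1/\ba)\beta_e)^+$ otherwise. So $y_k$ and $z_k$ are both nonincreasing functions of $C_k$. The vectors $\lceil Fy\rceil$ and $\lceil Fz\rceil$ are thus sorted by a common order, and \eqref{sorted} gives
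\[
Z(\mathbf n)\leq r\hat g^O(\lceil Fy\rceil)+\hat g^O(\lceil Fz\rceil)=\hat g^O\big(r\lceil Fy\rceil+\lceil Fz\rceil\big).
\]
For each $k$, either $y_k=0$ or $Fz_k=F-N_k$ is an integer, so at most one of the two roundings has any effect.

In both cases, $Z(\mathbf n)\leq\hat g^O(F\rho+\mathbf 1)=\BM(\sum_k\omega_k\rho_k+1/F)$. If all $Fy_k$ and $Fz_k$ are integers, nothing is rounded and the term $1/F$ disappears.

\section*{Appendix F: Proof of Theorem~\ref{general}}
(a) Suppose that $f$ dominates $f'$. Then every route needs at least as much cache, energy and rate for $f$ as for $f'$. The laws of the request sets can be coupled so that $Q_{f'}\subseteq Q_f$. Hence $B_f(s)\geq B_{f'}(s)$ for every pattern $s$.

Run Algorithm~\ref{alg} on an optimal solution of Problem~\ref{P2}. In the list built from $D_i$, device $k$ uses Route $j\leq3$ at most $\sum_{f\in D_i}\Pr(s^f_k=j)$ times. Every task of $D_i$ dominates $h_i$, and $h_i$ dominates every task of $D_{i+1}$. So each device uses no more cache or energy on $D_{i+1}$ than the relaxation uses in expectation on $D_i$. The first blocks use none. The policy is therefore feasible.

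Suppose that each list has average cost at most $(1+\eta_1)\E B_{h_i}(s^{(i)})+\eta_2b_{h_i}$ for the task $h_i$. By the same dominations, the cost of $D_{i+1}$ is at most
\[
n\big[(1+\eta_1)\E B_{h_i}(s^{(i)})+\eta_2b_{h_i}\big]\leq\sum_{f\in D_i}\big[(1+\eta_1)\E B_f(s^f)+\eta_2b_f\big].
\]
The first blocks cost at most $Mnb_{\max}$ in total. Since $\bar B\leq\BM$,
\begin{equation}\label{shift}
B^*-\bar B\leq(\eta_1+\eta_2)\BM+nMb_{\max}.
\end{equation}
Lemma~\ref{list} now gives $\Delta\leq27\eta+n(\eta)M\zeta$, and we choose $\eta\leq\varepsilon/27$.

For aligned devices, Lemma~\ref{nest}(b) allows $\eta_1=0$ and $\eta_2=3/n$ for any $n$. With $n=\lceil\sqrt{3/(M\zeta)}\rceil$, we get $\Delta\leq2\sqrt{3M\zeta}+M\zeta$. This is at most $4\sqrt{M\zeta}$ when $M\zeta\leq1/16$. For larger $M\zeta$ the claim follows from $\Delta\leq1$. Equivalently,
\begin{equation}\label{shift2}
B^*-\bar B\leq4\sqrt{Mb_{\max}\BM}.
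\end{equation}

(b) Let $0<u\leq1$. Round each $P_f$ up to the nearest $P_{\max}e^{-iu}$ and each $I_f$ up to the nearest $I_{\max}e^{-iu}$, with $i\geq0$ an integer. Keep $\alpha$, the loads $W_f$ and the devices unchanged, and mark the new system with primes. The numbers $P'_f\in(0,1]$ need not sum to one. This is harmless: \eqref{streams} and the proof of (a) use only that, for each $f$, the devices belong to $Q_f$ independently.

Each new task dominates the old one, so $B^*\leq B^{*\prime}$. Tasks with equal $(P'_f,I'_f)$ form a chain when sorted by $W_f$. Hence $M'\leq(1+\ln\Lambda)^2/u^2$ chains suffice.

Cache and energy costs grow by a factor of at most $e^u$, and so do the rates. The set $Q_f$ can be generated from $Q'_f$ by keeping each device independently with probability $P_f/P'_f\geq e^{-u}$. The bandwidth of a stream is determined by at most two devices, and these are kept with probability at least $e^{-2u}$. Thus $B'_f(s)\leq e^{3u}B_f(s)$ for all $s$. In particular,
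\begin{equation}\label{prime}
\BM'\leq e^{3u}\BM,\qquad M'b'_{\max}\leq e^{3u}\xi u^{-2}\BM .
\end{equation}
For each task, use its old optimal random pattern with probability $e^{-u}$, and $\mathbf 4$ otherwise. This is feasible for the new relaxation, so
\[
\bar B'\leq e^{3u}\big(e^{-u}\bar B+(1-e^{-u})\BM\big)\leq\bar B+(e^{3u}-1)\BM .
\]
Apply \eqref{shift} to the new system and use \eqref{prime}:
\[
\Delta\leq e^{3u}\big(3u+27\eta+n(\eta)\,\xi/u^2\big).
\]
Choosing $u$ and $\eta$ with $e^{3u}(3u+27\eta)\leq\varepsilon$ proves the first claim. For aligned devices, \eqref{shift2} gives $\Delta\leq e^{3u}(3u+4\sqrt\xi/u)$ instead. If $\xi^{1/4}\leq1/10$, take $u=\xi^{1/4}$ to obtain $\Delta\leq7e^{0.3}u<10u$. Otherwise the claim follows from $\Delta\leq1$.

(c) By Property~\ref{types}, restrict Problem~\ref{P2} to patterns that are constant on types. It then has $F$ normalization constraints and $2T$ budget constraints. A basic optimal solution has at most $F+2T$ positive variables, and each task has at least one. So at most $2T$ tasks are randomized. Giving these tasks the pattern $\mathbf 4$ yields a feasible policy, and $\Delta\leq2T\zeta$.

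For the second bound, assume $0<\delta<1$, the other cases being trivial. Patterns of positive probability use nothing from a zero budget. Normalize each of the at most $2T$ positive budgets to one. Draw the patterns $s^f$ and uniform times $t_f\in[0,1]$, all independently. Keep $s^f$ if the patterns drawn for the tasks with earlier times, whether kept or not, use at most $1-\delta$ of every positive budget. Otherwise replace it by $\mathbf 4$. Considering the last kept task shows that the policy is feasible.

Given $t_f=t<1-\delta$, the earlier use of a budget is a sum of independent variables in $[0,\delta]$, with mean at most $t$ and variance at most $\delta t$. Put $x=1-\delta-t$. By Bernstein's inequality, this sum exceeds $1-\delta$ with probability at most
\[
\exp\Big(-\frac{x^2}{2\delta(t+x/3)}\Big)\leq e^{-x^2/(2\delta)} .
\]
Let $A$ be an exponential random variable of mean one. The probability that task $f$ is replaced is at most
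\[
\delta+\int_0^\infty\min\big\{1,2Te^{-x^2/(2\delta)}\big\}dx=\delta+\E\sqrt{2\delta(\ln(2T)+A)}\leq\delta+\sqrt{2\delta\ln(2eT)} .
\]
A replacement adds at most $b_f$ to the cost. Summing over tasks and taking expectations completes the proof.

\section*{Appendix G: Proof of Theorem~\ref{multi}}
Let $c$ be the common value of $c_k$. Under unicast, device $k$ costs $cR_4(r_kn_3^k+n_4^k)/F$. By \eqref{single}, this is at least $cR_4\rho_k$, with equality for the feasible integer counts $Fy_k$ and $Fz_k$. Hence $B^*_{unicast}=cR_4\sum_k\rho_k$.

Since $g^O([k])=cR_4(1-(1-1/F)^k)$, Theorem~\ref{exact}(c) gives $B^*=cR_4\sum_k\lambda_k\rho_k$ with $\lambda_k=(1-1/F)^{k-1}$. Finally,
\[
K\sum_k\lambda_k\rho_k-\sum_k\lambda_k\sum_k\rho_k=\sum_{k<l}(\lambda_k-\lambda_l)(\rho_k-\rho_l)\geq0,
\]
and $\sum_k\lambda_k=F(1-(1-1/F)^K)$. The $\lambda_k$ are strictly decreasing, so equality holds exactly when all $\rho_k$ are equal.

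\end{document}
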